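# How Much Is Lost by Tracking Only the Oldest Job? A Sharp Threshold for Time-Varying Holding Costs in the M/M/1 Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Time-Varying Holding Cost (TVHC) problem, each job in a preemptive multi-class M/M/1 queue incurs cost at a rate that is non-decreasing in its age. Li, Gurushankar, Harchol-Balter and Scheller-Wolf derived a Whittle index for this problem from a restless bandit that records only the age of the oldest job in each class.

We find the exact growth rate of the costs at which this state stops being sufficient. For any number $k\ge2$ of classes and any stable rates there is an explicit threshold $\kappa^*$. If the costs are positive and their logarithms have slope at most $\kappa<\kappa^*$, the Whittle policy is within a constant factor of optimal. The constant depends on the rates and $\kappa$, but not on the costs. At slope $\kappa^*$ there are smooth costs for which the optimum is finite, yet every policy of the bandit has infinite cost. This includes all non-decreasing index policies, and tracking any fixed number of oldest jobs does not help.

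For two classes with deadlines $d_1,d_2$ and penalty ratio $K\to\infty$, where $\log K\ll d_1-d_2\ll d_2$, we show that the bandit loses exactly a factor $K^{a+o(1)}$, for an explicit $a>0$.

## 1 Introduction

The TVHC problem goes back to Van Mieghem [11]. One server processes $k$ classes of jobs. Class $i$ has Poisson arrivals of rate $\lambda_i$ and exponential sizes of rate $\mu_i$. A class $i$ job whose *age* (time since arrival) is $t$ incurs cost at a non-decreasing rate $c_i(t)$. The scheduler minimizes the time-average total cost.

The state of this system lists the ages of all jobs present, so its dimension is unbounded. This paper asks how much is lost when only the oldest jobs are kept in the state.

### 1.1 The Whittle index and its bandit

The generalized $c\mu$ rule [11] serves the job with the largest index $\mu_ic_i(t)$. It is optimal in a diffusion limit. Aalto's index [1], derived without arrivals, is $\mu_i\mathbf E[c_i(t+X)]$ with $X\sim\mathrm{Exp}(\mu_i)$.

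Li, Gurushankar, Harchol-Balter and Scheller-Wolf [8] incorporate arrivals. Under a non-decreasing index policy, the jobs behind the oldest job of a class form an unobserved Poisson stream (compare [9]). This gives a Restless Multi-Armed Bandit (R-MAB) with one arm per class, whose state is the oldest age in that class. Its Whittle index is
$$W_i(t)=\mu_i\,\mathbf E[c_i(t+X)],\qquad X\sim\mathrm{Exp}(\mu_i-\lambda_i).$$
This policy performs very well in the simulations of [8]. That paper also shows it is not always optimal, but does not bound the gap.

### 1.2 Prior work on the optimality gap

The same authors [4] prove that the Whittle policy is the best non-decreasing index policy when there are two classes and one has constant cost. They leave open the gap between index-optimal and truly optimal scheduling.

Asymptotic results suggest that the oldest ages suffice. Besides the diffusion limit, there is the theorem of Stolyar and Ramanan [10] that largest weighted delay first, an index policy, maximizes the smallest weighted decay rate of the delay tails.

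In other restless bandits, the Whittle policy can be arbitrarily worse than the bandit's own optimum [2, 3]. Our lower bounds are of a different kind, since they apply to the optimum of the R-MAB itself.

### 1.3 Our approach and contributions

Assume throughout that $k\ge2$ and $\rho=\sum_i\lambda_i/\mu_i<1$. For a nonempty set $S$ of classes, let $\gamma_S$ be the root in $(0,\min_{i\in S}\mu_i)$ of
$$\sum_{i\in S}\frac{\lambda_i}{\mu_i-\gamma_S}=1 .$$
This is the decay rate of the workload when only the classes in $S$ are present. Our threshold is
$$\kappa^*=\min_{j}\gamma_{[k]\setminus\{j\}} .$$
For two classes, $\kappa^*=\min_i(\mu_i-\lambda_i)$, the smaller of the two rates in the Whittle index.

Say that a function $c$ has *growth at most $\kappa$* if it is positive and $c(t)\le c(t+s)\le e^{\kappa s}c(t)$ for all $s,t\ge0$. We prove three results.

- **Below the threshold (Theorem 1).** For costs of growth at most $\kappa<\kappa^*$, the Whittle policy, Aalto's policy and the generalized $c\mu$ rule are within a constant factor of every schedule, even one that knows the future. The constant depends only on the rates and $\kappa$.

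- **At the threshold (Theorem 2).** There are smooth costs of growth at most $\kappa^*$ for which the optimum is finite, but every policy that sees only a fixed number of oldest jobs per class has infinite cost.

- **Two deadlines (Theorem 3).** Let $c_1(t)=K\mathbf 1\{t\ge d_1\}$ and $c_2(t)=\mathbf 1\{t\ge d_2\}$, with $K\to\infty$ and $\log K\ll d_1-d_2\ll d_2$. We find both the R-MAB optimum and the true optimum up to a factor $K^{o(1)}$.

Theorem 3 has a simple interpretation. Up to an additive constant, the Whittle policy gives a class 1 job top priority $(\log K)/(\mu_1-\lambda_1)$ time units before its deadline, and Aalto's policy does so $(\log K)/\mu_1$ before. The Whittle policy starts early because a burst may be hiding behind the oldest job. A scheduler that can see whether the burst is there needs a lead time of only $(\log K)/\beta^*$, plus a correction when there is one. Here $\beta^*$ is explicit and lies strictly between $\mu_1-\lambda_1$ and $\mu_1$.

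## 2 Problem Setting and Preliminaries

### 2.1 The TVHC problem

The system starts empty and service is preemptive. A *policy* sees all past arrivals and completions, but not job sizes. It may randomize and idle. A *schedule* may also know all sizes and all future arrivals. With $c_{total}(s)$ the total cost rate at time $s$, let
$$\mathrm{Cost}(\pi)=\liminf_{t\to\infty}\frac1t\int_0^t\mathbf E[c_{total}(s)]\,ds ,$$
and let $\mathrm{OPT}$ be the infimum over policies. "Time average" always refers to this $\liminf$. The policies in our upper bounds regenerate in each busy period, so for them the limit exists.

We write $\bar\mu=\max_i\mu_i$. The letter $C$ denotes positive constants that depend only on the rates and, where they appear, on the parameters $\kappa$ and $\beta$.

### 2.2 Depth-$m$ policies

Let $n_i(t)$ be the number of class $i$ completions by time $t$.

**Definition 2.1.** A *depth-$m$ policy* sees its own past actions, the past completions, independent randomness, and the arrival times of the first $n_i(t)+m$ jobs of each class $i$. It serves only jobs from among these.

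As in [8], some of these arrival times may lie in the future. Allowing this only strengthens our lower bounds. The depth-1 policies are the policies of the R-MAB, including randomized and history-dependent ones. They include every non-decreasing index policy with FCFS tie-breaking.

Let $T_i(t)$ be $t$ minus the arrival time of class $i$ job number $n_i(t)+m$. If $T_i(t)\ge0$, a class $i$ job of age at least $T_i(t)$ is present.

Under any depth-$m$ policy, the vector $T$ has the dynamics of the R-MAB. Every coordinate grows at rate 1. While class $i$ is served, $T_i$ drops at rate $\mu_i$ by a newly revealed inter-arrival time $\xi_i\sim\mathrm{Exp}(\lambda_i)$. Let action $0$ mean idling, and let $\partial$ be the right derivative in direction $(1,\dots,1)$. The generators are
$$\mathcal L_0f=\partial f,\qquad \mathcal L_if(\tau)=\partial f(\tau)+\mu_i\big(\mathbf E[f(\tau-\xi_i\mathbf e_i)]-f(\tau)\big).$$
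It follows directly that, for each action $j$,
$$f\ge\tilde f\ \text{ everywhere and }\ f(\tau)=\tilde f(\tau)\quad\Longrightarrow\quad \mathcal L_jf(\tau)\ge\mathcal L_j\tilde f(\tau).\tag{1}$$

### 2.3 Decay rates

| Notation | Meaning |
|---|---|
| $\theta_i^S$, for $i\in S$ | $\lambda_i\gamma_S/(\mu_i-\gamma_S)$ |
| $\gamma,\ \theta_i$ | $\gamma_S$ and $\theta_i^S$ for $S=[k]$ |
| $\gamma_i$ | $\gamma_{\{i\}}=\mu_i-\lambda_i$ |
| $z_S(\tau)$ | $\sum_{i\in S}\theta_i^S\tau_i/\gamma_S$ |
| $H$ | the classes $\{1,\dots,k-1\}$ |
| $\eta$ | $\sum_{i\in H}\theta_i$ |

Adding a class to $S$ strictly decreases $\gamma_S$. Hence $\gamma<\kappa^*\le\gamma_S$ for every proper subset $S$. The definitions give
$$\sum_{i\in S}\theta_i^S=\gamma_S,\qquad \frac{\mu_i\theta_i^S}{\lambda_i+\theta_i^S}=\gamma_S .\tag{2}$$
In particular, $z_S(\tau)$ is a weighted average of the $\tau_i$, and $\gamma=\eta+\theta_k$. By (2),
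$$\mathcal L_j e^{\gamma_Sz_S}=\begin{cases}0,&j\in S,\\ \gamma_Se^{\gamma_Sz_S},&\text{otherwise.}\end{cases}\tag{3}$$

For $i\in S$, the class $i$ work $A_i$ arriving in an interval of length $t$ satisfies $\mathbf E[e^{\gamma_SA_i}]=e^{\theta_i^St}$. So $\exp(\gamma_S(A_S(t)-t))$ is a martingale, where $A_S(t)$ is the work of the classes in $S$ that has arrived by time $t$. This gives Kingman's bound [7]. If $\Omega(t)$ is the workload of the work-conserving system and $\Omega_k(t)$ is the workload of class $k$ served alone, then for all real $z$,
$$\mathbb P[\Omega(t)>z]\le e^{-\gamma z},\qquad \mathbb P[\Omega_k(t)>z]\le e^{-\gamma_kz}.\tag{4}$$

## 3 Lower Bounds from the R-MAB

This section proves one lower bound for depth-$m$ policies (Lemma 3.2) and one for all schedules (Lemma 3.3). The main test function is the Whittle index of [8], computed as if a set of classes were a single class.

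Throughout the section, $g:\mathbb R\to[0,\infty)$ is bounded, non-decreasing, right-continuous, and zero on $(-\infty,0)$. Define
$$F_{S,g}(\tau)=\mathbf E[g(z_S(\tau)+X)],\qquad X\sim\mathrm{Exp}(\gamma_S).$$

**Lemma 3.1.** For every action $j$,
$$\mathcal L_jF_{S,g}\ \ge\ -\bar\mu\, g(z_S)+\gamma_SF_{S,g}\mathbf 1\{j=0\}.$$

*Proof.* The inequality is linear in $g$, and $g$ is a mixture of step functions. So take $g(z)=\mathbf 1\{z\ge s\}$, for which $F_{S,g}=\min(1,e^{\gamma_S(z_S-s)})$.

If $z_S(\tau)<s$, the claim follows from (3), because jumps only decrease $z_S$. If $z_S(\tau)\ge s$, then $F_{S,g}(\tau)=1$ and $\partial F_{S,g}(\tau)=0$. Thus $\mathcal L_jF_{S,g}\ge-\bar\mu$ for $j\ge1$, and $\mathcal L_0F_{S,g}=0\ge-\bar\mu+\gamma_S$. ∎

**Lemma 3.2.** Let $d\in[0,\infty)^k$ and $y\ge0$. Suppose that
$$\tau_i<d_i\text{ for all }i\ \text{ and }\ F_{H,g}(\tau)<1\quad\Longrightarrow\quad\theta\cdot\tau<y.\tag{5}$$
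Let $\psi(\tau)=\max\big(\mathbf 1\{\tau_i\ge d_i\text{ for some }i\},\ g(z_H(\tau))\big)$. Under every depth-$m$ policy, the time average of $\mathbf E[\psi(T(t))]$ is at least $e^{-Cm}e^{-y}$.

*Proof.* Let $f_1(\tau)=\min(1,e^{\theta\cdot\tau-y})$, $f_2=F_{H,g}$ and $f=\max(f_1,f_2)$. We claim that
$$\mathcal L_jf\ge-\bar\mu\psi+\gamma f_1\mathbf 1\{j=0\}.\tag{6}$$
Where $f_2\ge f_1$, this follows from (1), Lemma 3.1 and $\gamma_H>\gamma$.

Where $f_2<f_1$, use (1) and Lemma 3.1 with $S=[k]$ and a step at $y/\gamma$. They give (6) with $\mathbf 1\{\theta\cdot\tau\ge y\}$ in place of $\psi$. At such a state $f_2<1$, so by (5) this indicator is at most $\psi$.

Since $f$ is bounded and Lipschitz, Dynkin's formula applies. With (6), it shows that the time average of $\bar\mu\,\mathbf E[\psi(T)]$ is at least that of $\gamma\,\mathbf E[f_1(T);\text{ idle}]$.

The expected idle time in $[0,t]$ is at least $(1-\rho)t$. Also, $-T_i(t)$ is at most the time from $t$ until the $m$th subsequent class $i$ arrival, which has mean $m/\lambda_i$. By Markov's inequality,
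$$\mathbb P[\theta\cdot T(t)<-C_1m]\le\frac{1-\rho}2,\qquad\text{where } C_1=\frac{2}{1-\rho}\sum_i\frac{\theta_i}{\lambda_i}.$$
So the time average of $\mathbf E[f_1(T);\text{ idle}]$ is at least $\frac{1-\rho}2e^{-y-C_1m}$. ∎

The next lemma uses the classical pathwise optimality of Earliest Deadline First (EDF) [5]. Give each class $i$ job a deadline $d_i$ after its arrival. Let $E_t(d)$ be the event that, under EDF, some job with deadline at most $t$ is unfinished at time $t$.

**Lemma 3.3.** The time average of $\mathbb P[E_t(d)]$ is at least $e^{-\theta\cdot d}/C$. The event $E_t(d)$ depends only on the jobs with deadline at most $t$. On this event, *every* schedule holds at time $t$ a job of some class $i$ with age at least $d_i$.

*Proof.* EDF has depth 1, so the first claim is Lemma 3.2 with $g=0$ and $y=\theta\cdot d$. EDF gives preemptive priority to the jobs with deadline at most $t$. Their unfinished work at time $t$ therefore does not depend on other jobs, and no schedule leaves less of it. ∎

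## 4 Below the Threshold

**Theorem 1 (Constant-factor optimality).** Let $0<\kappa<\kappa^*$, and let every $c_i$ have growth at most $\kappa$. Let $\pi$ be the index policy, with FCFS tie-breaking, given by $V_i(t)=\mu_i\mathbf E[c_i(t+X_i)]$, where $X_i\ge0$ is stochastically at most $\mathrm{Exp}(\mu_i-\lambda_i)$. Then for every schedule $\pi'$,
$$\mathrm{Cost}(\pi)\le C\cdot\mathrm{Cost}(\pi'),$$
where $C$ depends only on the rates and $\kappa$.

The idea is as follows. If all classes reach a high index together, Lemma 3.3 charges the cost to every schedule. If some class lags far behind, only a proper subset of the classes is in service. Their backlog then has decay rate at least $\kappa^*$, which beats the growth of the costs.

### 4.1 Levels and excursions

Each $V_i$ has growth at most $\kappa$. Since $\mu_i-\lambda_i\ge\kappa^*$,
$$\mu_ic_i\le V_i\le\frac{\kappa^*}{\kappa^*-\kappa}\,\mu_ic_i.\tag{7}$$
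Scale the costs so that $\max_iV_i(0)=1$. The *level* of a class $i$ job of age $t$ is $\log V_i(t)$. It starts at or below 0 and rises continuously at rate at most $\kappa$.

For $u\ge0$, call a job *$u$-old* if its level exceeds $u$. Equivalently, its age exceeds
$$d_i(u)=\inf\{t\ge 0:\log V_i(t)>u\}\in[0,\infty].$$
A *$u$-excursion* is a maximal time interval during which $u$-old jobs are present. During such an interval, only $u$-old jobs are served.

Let $Q(u)$ be the expected total time that jobs spend $u$-old in one busy period. We read $e^{-\theta\cdot d(u)}$ as $0$ if some $d_i(u)$ is infinite. In this section $T$ is the depth-1 state.

**Lemma 4.1.** For every real $y$, the expected time in one busy period with $\theta\cdot T\ge y$ is at most $Ce^{-y}$.

*Proof.* By (2), there is an $\varepsilon>0$ such that for all $i\ge1$,
$$\mathcal L_ie^{\theta\cdot\tau/2}=\frac12\Big(\gamma-\frac{\mu_i\theta_i}{\lambda_i+\theta_i/2}\Big)e^{\theta\cdot\tau/2}\le-\varepsilon e^{\theta\cdot\tau/2}.$$
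Let $f=\min(e^{\theta\cdot\tau-y},e^{(\theta\cdot\tau-y)/2})$. By (1) and (3), $\mathcal L_if\le-\varepsilon\mathbf 1\{\theta\cdot\tau\ge y\}$ for $i\ge1$. At the start of a busy period $T\le0$, so $f\le e^{-y}$. Since $f\ge0$, Dynkin's formula bounds the expected time by $e^{-y}/\varepsilon$. ∎

**Lemma 4.2.** There is an $h>0$, depending only on the rates and $\kappa$, such that for all $u\ge0$,
$$Q(u+h)\le\tfrac12e^{-h}Q(u)+Ce^{-\theta\cdot d(u)}.$$

*Proof.* Consider a $u$-excursion, and measure time from its start. The first unfinished class $i$ job becomes $u$-old at time $g_i=d_i(u)-T_i(0)\ge0$. Given the depth-1 history, later class $i$ jobs follow at independent $\mathrm{Exp}(\lambda_i)$ gaps, and all remaining sizes are independent exponentials.

Shift the class $i$ stream earlier so that it starts at time 0, for every $i$. This gives a *reference queue*, which starts with one job per class and then has Poisson arrivals. Let $B$ be the length of its first busy period and $J$ the number of jobs in it. Both have finite moments of all orders. The excursion lasts at most $B$ and involves at most $J$ jobs, so it contributes at most $JB$ to the time counted by $Q(u+h)$.

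Fix $G>0$, to be chosen below. Call the excursion *tight* if $g_i\le G$ for all $i$, and *loose* otherwise. Every excursion lasts until its first completion, which takes expected time at least $1/\bar\mu$.

**Case 1: tight excursions.** Until the first completion, $\theta\cdot T\ge\theta\cdot d(u)-\gamma G$. By Lemma 4.1, the expected number of tight excursions in a busy period is at most $Ce^{\gamma G}e^{-\theta\cdot d(u)}$. Each contributes at most $\mathbf E[JB]$ in expectation.

**Case 2: loose excursions.** Their expected number is at most $\bar\mu Q(u)$. Suppose $g_j>G$, and let $S=[k]\setminus\{j\}$. If $B\le G$, class $j$ takes no part in the excursion. Let $A_S(t)$ be the work of the classes in $S$ that enters the reference queue in $[0,t]$, and let
$$M_S=\sup_{t\ge0}\,(A_S(t)-t).$$
We claim that if $B\le G$ and some level exceeds $u+h$ during the excursion, then $M_S\ge h/\kappa$.

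Let $u+\hat u(t)$ be the highest level present at time $t$, and set $\varphi(t)=t-\hat u(t)/\kappa$. During the excursion, $\hat u$ rises at rate at most $\kappa$ and has no upward jumps. So $\varphi$ is non-decreasing.

The job served at time $s$ has level $u+\hat u(s)$, so it became $u$-old by time $\varphi(s)$. Hence every job served in $[0,t]$ became $u$-old by time $\varphi(t)$. This gives $t\le A_S(\varphi(t))$, that is,
$$A_S(\varphi(t))-\varphi(t)\ge\hat u(t)/\kappa,$$
which proves the claim.

Doob's inequality for the martingale of Section 2.3 gives $\mathbb P[M_S\ge z]\le Ce^{-\gamma_Sz}\le Ce^{-\kappa^*z}$. Fix $r\in(\kappa/\kappa^*,1)$. By Hölder's inequality, the expected contribution of a loose excursion is at most
$$Ce^{-r\kappa^*h/\kappa}+\mathbf E[JB;\,B>G].$$
Since $r\kappa^*/\kappa>1$, we can choose $h$, and then $G$, to make this at most $e^{-h}/(2\bar\mu)$. Adding the two cases proves the lemma. ∎

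### 4.2 Proof of Theorem 1

Let $\Sigma=\sum_{n\ge0}e^{nh}e^{-\theta\cdot d(nh)}$ and $q_n=e^{nh}Q(nh)$. We have $q_0\le C$, and Lemma 4.2 gives
$$q_{n+1}\le q_n/2+Ce^{nh}e^{-\theta\cdot d(nh)}.$$
Hence $\sum_nq_n\le C(1+\Sigma)$. The index of a job is at most $1+\sum_ne^{(n+1)h}\mathbf 1\{\text{the job is }nh\text{-old}\}$. By (7) and renewal-reward, $\mathrm{Cost}(\pi)\le C(1+\Sigma)$.

Now consider any schedule $\pi'$. On $E_t(d(nh))$ it holds a job of index at least $e^{nh}$. Summing a geometric series and using (7),
$$c_{total}(t)\ge\frac1C\sum_ne^{nh}\,\mathbf 1\{E_t(d(nh))\},$$
where the sum is over those $n$ with $d(nh)$ finite. By Lemma 3.3 and Fatou's lemma, $\mathrm{Cost}(\pi')\ge\Sigma/C$.

Finally, take a class $i$ with $V_i(0)=1$. Each job stays at least as long as its size, so $\mathrm{Cost}(\pi')\ge c_i(0)\lambda_i/\mu_i\ge1/C$. Together these bounds prove the theorem. ∎

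## 5 A Policy That Looks Behind the Oldest Job

We now construct the policy that beats the R-MAB. Section 5.1 defines it. Section 5.2 bounds the cost of jobs near their due dates, and Section 5.3 bounds the cost of the expensive jobs that run late.

### 5.1 The Scan policy

Scan is a variant of EDF that advances a job's due date when a burst has arrived just behind it. It measures bursts with nominal sizes, in the manner of effective bandwidths [6]. Shifting a job's time stamp is also the idea behind the Boost policies of Yu and Scully [12], where the shift depends on the job itself.

For $0<\beta<\min_{i\in H}\mu_i$, the *nominal size* of a job of class $i\in H$ is
$$p_i=\frac1\beta\log\frac{\mu_i}{\mu_i-\beta}.$$
Thus its true size $s$ satisfies $\mathbf E[e^{\beta s}]=e^{\beta p_i}$. Call $\beta$ *admissible* if $\beta\ge\gamma_H$ and
$$\sigma:=\frac{\sum_{i\in H}\lambda_ie^{\eta p_i}}{\eta+\sum_{i\in H}\lambda_i}<1.\tag{8}$$

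The value $\beta=\gamma_H$ is admissible. Indeed, the strictly convex function $s\mapsto\sum_{i\in H}\lambda_i(e^{sp_i}-1)-s$ then vanishes at $0$ and at $\gamma_H$, and $0<\eta<\gamma_H$.

Fix an admissible $\beta$ and parameters $w,x_k\ge0$ and $x_H\ge x_k+w$. Number the jobs of the classes in $H$ (the *$H$-jobs*) in order of arrival, with arrival times $a_n$. Let $P_{n,r}$ be the total nominal size of jobs $n+1,\dots,n+r$. Define
$$Y_n=\max_{r\ge0}\big[\min(w,P_{n,r})-(a_{n+r}-a_n)\big]\in[0,w].$$
The *due date* of $H$-job $n$ is
$$D_n=a_n+x_H-Y_n=\min_{r\ge0}\big[a_{n+r}+x_H-\min(w,P_{n,r})\big].\tag{9}$$
The last expression shows that $D_n\le D_{n+1}$. The due date of a class $k$ job is its arrival time plus $x_k$.

**Definition 5.1 (Scan).** Scan is work-conserving, and is FCFS among the $H$-jobs and among the class $k$ jobs. If both kinds are present at time $t$, it serves the oldest $H$-job exactly when that job's due date is at most
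$$\max(t,\ \text{due date of the oldest class }k\text{ job}).$$

Scan does not need future arrivals. A term of (9) with $a_{n+r}>t$ exceeds $t+x_k$, so it cannot affect the comparison. Also, only terms with $r\le\lceil w/\min_ip_i\rceil$ matter, so Scan has depth $O(1+w)$.

For Section 6 we allow a *warm-up* of length $\Delta\le x_k$. During the first $\Delta$ time units of each busy period, Scan may be replaced by any work-conserving policy that uses only the current busy period and respects the same two FCFS orders.

Write
$$\Gamma=\eta x_H+\theta_kx_k,\qquad Z_{n,r}=P_{n,r}-(a_{n+r}-a_n).$$
As a function of $r$, $Z_{n,r}$ is a random walk, and $Y_n\le\max_rZ_{n,r}$. By (8),
$$\mathbf E[e^{\eta Z_{n,r}}]=\sigma^r,\qquad\mathbf E[e^{\eta Y_n}]\le\frac1{1-\sigma}.\tag{10}$$

We use the following estimate twice. Fix a time $a$ and $v\in[0,w]$. Let $A_k$ be the class $k$ work arriving in $(a,\ a+x_H-v-x_k]$, and put
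$$\Xi(a,v)=\Omega(a)+A_k-(x_H-v).$$
Conditioning on $A_k$ and applying (4) gives, for all real $z$,
$$\mathbb P[\Xi(a,v)>z]\le Ce^{\theta_k(x_H-v-x_k)-\gamma(x_H-v)-\gamma z}=Ce^{-\Gamma+\eta v-\gamma z}.\tag{11}$$
This also holds given an $H$-arrival at time $a$, whose size $s$ has $\mathbf E[e^{\gamma s}]\le C$. Moreover, $\Xi(a,v)$ is independent of the $H$-arrivals after $a$.

Sums over $H$-arrivals are evaluated below by the Mecke formula for Poisson processes, that is, by integrating over the time of one inserted arrival.

### 5.2 Jobs near their due dates

**Lemma 5.2.** Charge a job with due date $D$ at rate $\min(1,e^{\kappa^*(t-D)})$ at time $t$. Under Scan, the expected total charge rate at any time is at most
$$Ce^{\bar\mu\Delta}\big(e^{-\Gamma}+(1+x_k)e^{-\kappa^*x_k}\big).$$

*Proof.* Fix $t$ and $y\in[0,x_k]$. Let $\mathcal J$ be the set of jobs with due date at most $t+y$. It consists of an initial segment of the $H$-jobs and an initial segment of class $k$. All of these jobs arrive by time $t+y-x_k\le t$. Up to time $t$ and outside warm-ups, Scan serves a job of $\mathcal J$ whenever one is present.

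Let $R$ be the work of $\mathcal J$ that remains at time $t$. If $R>0$, let $[s,t]$ be the maximal interval ending at $t$ during which jobs of $\mathcal J$ are present. It lies within one busy period, so
$$R\le(\text{work of }\mathcal J\text{ arriving in }[s,t])-(t-s)+\Delta .$$

**Case 1: no $H$-job of $\mathcal J$ arrives in $[s,t]$.** Then $R\le\Omega_k(t+y-x_k)-(x_k-y)+\Delta$.

**Case 2: some $H$-job of $\mathcal J$ arrives in $[s,t]$.** Let $b=t+y-x_H$. Every $H$-job arriving by time $b$ belongs to $\mathcal J$. Let $b+v$ be the later of $b$ and the last arrival time of an $H$-job of $\mathcal J$.

The work of $\mathcal J$ arriving in $[s,t]$ consists of all work arriving in $[s,b+v]$, plus the class $k$ work arriving in $(b+v,\ t+y-x_k]$. Hence
$$R\le\Xi(b+v,v)+y+\Delta .$$
Either $v=0$, or an $H$-job $n$ arrives at time $b+v$ and has $Y_n\ge v$.

Take a union bound over these possibilities. By (4) and (11), for $z\ge0$,
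$$\mathbb P[R>z]\le e^{-\gamma_k(z+x_k-y-\Delta)}+Ce^{-\Gamma-\gamma(z-y-\Delta)}\Big(1+\int_0^we^{\eta v}\,\mathbb P[Y_1\ge v]\,dv\Big).$$
The integral is at most $C$ by (10).

Let $N(y)$ be the number of jobs of $\mathcal J$ present at time $t$. Given all arrival times and the completions up to $t$, each of them has expected remaining size at least $1/\bar\mu$. Therefore
$$\mathbf E[N(y)]\le\bar\mu\,\mathbf E[R]\le Ce^{\bar\mu\Delta}\big(e^{-\Gamma+\gamma y}+e^{-\gamma_k(x_k-y)}\big).$$
Likewise, the expected number of all jobs present is at most $\bar\mu/\gamma$. The expected charge rate is thus at most
$$\int_0^{x_k}\kappa^*e^{-\kappa^*y}\,\mathbf E[N(y)]\,dy+Ce^{-\kappa^*x_k}.$$
The lemma follows because $\gamma<\kappa^*\le\gamma_k$. ∎

### 5.3 Late $H$-jobs

Call $H$-job $n$ a *trigger* if it is the oldest $H$-job present at time $D_n$.

**Lemma 5.3.** Given an $H$-job $n$ arriving at any fixed time, and given the times and classes of all later $H$-arrivals, the probability that $n$ is a trigger is at most $Ce^{\bar\mu\Delta}e^{-\Gamma+\eta Y_n}$.

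*Proof.* A trigger is present throughout $[a_n,D_n]$. In this interval, outside the warm-up, Scan serves only $H$-jobs numbered at most $n$ and class $k$ jobs with due date before $D_n$. The latter arrive before $D_n-x_k=a_n+x_H-Y_n-x_k$. Hence $\Xi(a_n,Y_n)>-\Delta$, and (11) applies. ∎

The next lemma is the key estimate. A burst of height $Y$ would multiply the cost of a trigger by $e^{\beta Y}$. Advancing the due date cancels this factor, at the smaller price $e^{\eta Y}$ given by Lemma 5.3.

**Lemma 5.4.** Let $K\ge1$ and $w\ge C_0\log K$, where $C_0=\max_ip_i/\log(1/\sigma)$. Charge an $H$-job of age $x_H+s$, for $s>0$, at rate $\min(K,e^{\beta s})$. Under Scan, the time-average total charge is at most $Ce^{\bar\mu\Delta}e^{-\Gamma}$.

*Proof.* Suppose job $l$ passes age $x_H$. Then it is unfinished at $D_l$. Let $n\le l$ be the largest index such that all $H$-jobs before $n$ have left by time $D_n$.

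For $n<j\le l$, job $j-1$ is unfinished at $D_j$. Since due dates are non-decreasing, $n$ is a trigger. Moreover, each such job $j$ is already overdue when $j-1$ leaves. The warm-up is over by time $D_n$, because $D_n\ge a_n+x_k$. So Scan runs jobs $n,\dots,l$ without interruption from time $D_n$.

With $r=l-n$, job $l$ therefore leaves at age $x_H+U_r$, where
$$U_r=(\text{work of jobs }n,\dots,n+r\text{ remaining at }D_n)-(a_{n+r}-a_n)-Y_n .$$
It thus suffices to charge each trigger the amount $\sum_{r\ge0}\Phi(U_r)$, where $\Phi(U)=\int_0^{\max(U,0)}\min(K,e^{\beta s})\,ds$.

Let $\mathbf E'$ denote expectation given all arrival times and classes and the history up to $D_n$, on the event that $n$ is a trigger. The remaining sizes are then independent exponentials, so
$$\mathbf E'[e^{\beta U_r}]\le Ce^{\beta(Z_{n,r}-Y_n)}.$$

If $P_{n,r}\le w$, then $Z_{n,r}\le Y_n$. Using $\Phi(U)\le e^{\beta U}/\beta$ and $\beta>\eta$, we get
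$$\mathbf E'[\Phi(U_r)]\le Ce^{\eta(Z_{n,r}-Y_n)}.$$

If $P_{n,r}>w$, then $r>w/\max_ip_i$. Using $\Phi(U)\le Ke^{\eta U}/\eta$ and Jensen's inequality, we get
$$\mathbf E'[\Phi(U_r)]\le CKe^{\eta(Z_{n,r}-Y_n)}.$$

Multiply by the probability in Lemma 5.3. The factors involving $Y_n$ cancel. By (10), the expected charge per $H$-arrival is at most
$$Ce^{\bar\mu\Delta}e^{-\Gamma}\Big(\sum_{r\ge0}\sigma^r+K\sum_{r>w/\max_ip_i}\sigma^r\Big)\le Ce^{\bar\mu\Delta}e^{-\Gamma}.\qquad∎$$

## 6 At the Threshold

We first obtain an unbounded gap using bounded costs (Lemma 6.1). We then superimpose infinitely many such instances to make the gap infinite.

Label the classes so that $\gamma_H=\kappa^*$, and take $\beta=\kappa^*$. For $\ell>0$, set
$$K=e^{\kappa^*\ell},\qquad w=C_0\log K,\qquad x_k=\ell^2,\qquad x_H=x_k+w,$$
and write $\Gamma_\ell$ for the resulting value of $\Gamma$. Define
$$c_i^\ell(t)=e^{\kappa^*\min(t-x_H,\ \ell)}\quad(i\in H),\qquad c_k^\ell(t)=e^{\kappa^*\min(t-x_k,\ 0)}.$$
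These costs are bounded and have growth at most $\kappa^*$. Let $\alpha=\min_{i\in H}\theta_i/\theta_i^H>0$.

**Lemma 6.1.** There is an $\ell_0$ such that for all $\ell\ge\ell_0$, under the costs $c^\ell$:

(a) Scan with any warm-up $\Delta\le\ell^2$ has cost at most $Ce^{\bar\mu\Delta}e^{-\Gamma_\ell}$.

(b) Every depth-$m$ policy has cost at least $e^{-Cm}(\kappa^*\ell)^\alpha e^{-\Gamma_\ell}$.

(c) $c_i^\ell(0)\le e^{-\Gamma_\ell}$ for all $i$.

*Proof.* We have $\Gamma_\ell=\gamma\ell^2+O(\ell)$ and $\gamma<\kappa^*$. So $(1+x_k)e^{-\kappa^*x_k}\le e^{-\Gamma_\ell}$ for large $\ell$, which gives (c).

For (a), $H$-jobs older than $x_H$ are covered by Lemma 5.4. All other jobs are covered by Lemma 5.2, since $D_n\le a_n+x_H$.

For (b), apply Lemma 3.2 with $d=(x_H,\dots,x_H,x_k)$ and $g(z)=c_1^\ell(z)\mathbf 1\{z\ge0\}$. Since $z_H(T)\le\max_{i\in H}T_i$, we have $c_{total}\ge\psi(T)$.

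To check (5), let $\tau_i<d_i$ for all $i$, and write $z=z_H(\tau)<x_H$. Then
$$F_{H,g}(\tau)\ge\int_{x_H}^{x_H+\ell}\kappa^*e^{-\kappa^*(s-z)}g(s)\,ds=\kappa^*\ell\,e^{-\kappa^*(x_H-z)}.$$
So $F_{H,g}(\tau)<1$ implies $\sum_{i\in H}\theta_i^H(x_H-\tau_i)>\log(\kappa^*\ell)$. Every term of this sum is positive, so
$$\sum_{i\in H}\theta_i(x_H-\tau_i)>\alpha\log(\kappa^*\ell).$$
Thus (5) holds with $y=\Gamma_\ell-\alpha\log(\kappa^*\ell)$, which is non-negative for large $\ell$. ∎

**Theorem 2 (Infinite gap).** For every $k\ge2$ and all rates with $\rho<1$, there are smooth costs of growth at most $\kappa^*$ such that $\mathrm{OPT}<\infty$, while for every $m$, every depth-$m$ policy has infinite cost.

*Proof.* We define lengths $\ell_n$, warm-ups $\Delta_n$ and policies $\pi_n$ inductively, starting from $\Delta_1=0$. Given $\Delta_n$, choose $\ell_n\ge\ell_0$ with $\ell_n^2\ge\Delta_n$ and $(\kappa^*\ell_n)^\alpha\ge4^ne^{\bar\mu\Delta_n}$. Put
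$$\hat c^{\,n}=2^{-n}e^{\Gamma_{\ell_n}-\bar\mu\Delta_n}\,c^{\ell_n}.$$
Let $\pi_n$ be Scan for $\ell_n$, with a warm-up of length $\Delta_n$ during which it follows $\pi_{n-1}$. By Lemma 6.1, under the costs $\hat c^{\,n}$ the policy $\pi_n$ has cost at most $C2^{-n}$, and every depth-$m$ policy has cost at least $e^{-Cm}2^n$.

The costs $\hat c^{\,n}$ are bounded, and the length of a busy period times its number of jobs has finite mean. So we can choose $\Delta_{n+1}\ge\Delta_n+1$ such that, under any work-conserving policy, busy periods longer than $\Delta_{n+1}$ contribute at most $2^{-n}$ to the time-average $\hat c^{\,n}$-cost.

Let $c=\sum_n\hat c^{\,n}$. By Lemma 6.1(c), $c_i(0)\le1$. So $c$ is finite and has growth at most $\kappa^*$. Under $c$, a depth-$m$ policy has cost at least $e^{-Cm}2^n$ for every $n$, so its cost is infinite.

By construction, there is a single policy $\pi$ that, for every $n$, agrees with $\pi_n$ during the first $\Delta_{n+1}$ time units of each busy period. Its $\hat c^{\,n}$-cost is at most $(C+1)2^{-n}$. By renewal-reward and monotone convergence, its $c$-cost is finite.

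Finally, replace $c_i(t)$ by $\int_0^1c_i(t+s)\phi(s)\,ds$, where $\phi$ is a smooth probability density supported in $(0,1)$. The new costs are smooth, have growth at most $\kappa^*$, and lie between $c_i$ and $e^{\kappa^*}c_i$. ∎

Combining Theorems 1 and 2 gives the following characterization.

**Corollary 1.** Fix stable rates with $k\ge2$, and fix $\kappa>0$. Over all costs of growth at most $\kappa$ with $\mathrm{OPT}<\infty$, the following are equivalent:

1. The Whittle policy has a bounded approximation ratio.
2. Some policy of the R-MAB always has finite cost.
3. $\kappa<\kappa^*$.

## 7 The Exact Gap for Two Deadlines

One experiment in [8] has a class with a late deadline and a high penalty, and a class with an early deadline and a low penalty. We now compute the loss of the R-MAB for such costs when the deadlines are long.

Let $k=2$, so that $H=\{1\}$ and $\eta=\theta_1$. We no longer assume $\gamma_H=\kappa^*$. Define $\beta^*$ by
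$$\frac1{\beta^*}\log\frac{\mu_1}{\mu_1-\beta^*}=\frac1{\theta_1}\log\Big(1+\frac{\theta_1}{\lambda_1}\Big).\tag{12}$$
The left side is the nominal size $p_1$, which increases to infinity as $\beta\uparrow\mu_1$. Condition (8) says that $p_1$ is smaller than the right side. So the admissible values are exactly $\beta\in[\gamma_1,\beta^*)$, and $\mu_1-\lambda_1<\beta^*<\mu_1$.

**Theorem 3 (Exact gap).** Fix stable rates with $k=2$. Let $c_1(t)=K\mathbf 1\{t\ge d_1\}$ and $c_2(t)=\mathbf 1\{t\ge d_2\}$, with $d_1>d_2$. Let $K\to\infty$ with $\log K=o(d_1-d_2)$ and $d_1-d_2=o(d_2)$.

(a) If $1\le m=o(\log K)$, the least cost of a depth-$m$ policy is
$$e^{-\theta\cdot d}\,K^{\theta_1/(\mu_1-\lambda_1)+o(1)},$$
and a non-decreasing index policy attains this order.

(b) The true optimum is
$$\mathrm{OPT}=e^{-\theta\cdot d}\,K^{\theta_1/\beta^*+o(1)}.$$
For each fixed $\varepsilon>0$, Scan comes within a factor $K^\varepsilon$ of it using depth $O(\log K)$.

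The ratio of the two is therefore $K^{a+o(1)}$, where $a=\theta_1\big(\frac1{\mu_1-\lambda_1}-\frac1{\beta^*}\big)>0$.

*Proof.* Let $L=\log K$. In both upper bounds we take $\Delta=0$, $x_k=d_2$ and $x_H=d_1-O(L)$. Then $\Gamma/x_k\to\gamma<\kappa^*$, so Lemma 5.2 bounds the class 2 cost by $Ce^{-\Gamma}$ for large $K$.

**Lower bound in (a).** Apply Lemma 3.2 with $g=c_1$, so that $c_{total}\ge\psi(T)$. Here
$$F_{H,g}(\tau)=K\min(1,e^{\gamma_1(\tau_1-d_1)}),$$
which is below 1 only if $\tau_1<d_1-L/\gamma_1$. So (5) holds with $y=\theta\cdot d-\theta_1L/\gamma_1$. Also $e^{-Cm}=K^{-o(1)}$.

**Upper bound in (a).** Run Scan with $w=0$ and $x_H=d_1-L/\gamma_1$. This is the index policy $V_1(t)=t-x_H$, $V_2(t)=\min(0,t-d_2)$. By Lemma 5.3, a class 1 job is a trigger with probability at most $Ce^{-\Gamma}$, whatever the later class 1 arrivals.

From a trigger's due date on, the overdue class 1 jobs are served as in one busy period of an FCFS M/M/1 queue (as in [4, Lemma 3.2]). Response times in that queue are $\mathrm{Exp}(\gamma_1)$. By renewal-reward, the expected total time its jobs spend more than $L/\gamma_1$ past due is at most $Ce^{-L}=C/K$. The total cost is thus at most
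$$Ce^{-\Gamma}=Ce^{-\theta\cdot d}K^{\theta_1/\gamma_1}.$$

**Upper bound in (b).** Fix an admissible $\beta$. Run Scan with $x_H=d_1-L/\beta$ and $w=C_0L$. For large $K$ we have $x_H\ge x_k+w$. The cost $c_1$ vanishes up to age $x_H$, and $c_1(x_H+s)\le\min(K,e^{\beta s})$. By Lemmas 5.2 and 5.4, the cost is at most $Ce^{-\theta\cdot d}K^{\theta_1/\beta}$. Now take $\beta$ arbitrarily close to $\beta^*$.

**Lower bound in (b).** By [8, Lemma 3.1], making a policy FCFS within each class does not increase its cost. So consider such a policy. Let $p$ be the common value in (12), and set
$$I=\frac{\beta^*}{\mu_1-\beta^*}-\beta^*p>0,\qquad r=\Big\lceil\frac LI\Big\rceil,\qquad t_A=\frac r{\lambda_1+\theta_1},\qquad t_S=\frac r{\mu_1-\beta^*}.$$
We use Cramér's theorem, in which $\mathrm{Exp}(\nu)$ has rate function $s\mapsto\nu s-1-\log(\nu s)$. It gives two estimates:

- At least $r$ class 1 jobs arrive in a given interval of length $t_A$ with probability $e^{\theta_1(t_A-rp)}K^{-o(1)}$.
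- The total size of $r$ class 1 jobs exceeds $t_S$ with probability $e^{-rI-o(r)}=K^{-1-o(1)}$.

Let $x=d_1+t_A-t_S$, which is at least $t_A$ for large $K$. For $t\ge x$, let $E_t=E_t((x,d_2))$ be the event of Lemma 3.3. Let $E'_t$ be the event that at least $r$ class 1 jobs arrive in $(t-x,\ t-x+t_A]$. These two events are independent.

On $E_t\cap E'_t$, at least one of the following holds at time $t$:

1. A class 2 job of age at least $d_2$ is present, so $c_{total}(t)\ge1$.
2. A class 1 job of age at least $x$ is present, and $E'_t$ has occurred.

The second event is determined by the history up to $t$. On it, by FCFS, the first $r$ jobs counted in $E'_t$ have received no service. With conditional probability at least $K^{-1-o(1)}$, the last of them is still present at time $t+t_S$. Its age is then at least $x+t_S-t_A=d_1$, so its cost rate is $K$. Hence
$$\mathbf E[c_{total}(t)]+\mathbf E[c_{total}(t+t_S)]\ge K^{-o(1)}\,\mathbb P[E_t]\,\mathbb P[E'_t].$$
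Averaging over $t$ and using Lemma 3.3,
$$\mathrm{OPT}\ge K^{-o(1)}e^{-\theta_1x-\theta_2d_2}\,e^{\theta_1(t_A-rp)}=K^{-o(1)}e^{-\theta\cdot d}\,e^{\theta_1(t_S-rp)}.$$
Since $t_S-rp=rI/\beta^*\ge L/\beta^*$, the proof is complete. ∎

For example, take $\mu_1=\mu_2=1$, $\lambda_1=0.8$ and $\lambda_2=0.1$. The Whittle rate is $0.2$, while $\beta^*\approx0.295$. The R-MAB loses a factor of about $K^{0.14}$.

## 8 Discussion on Optimality

Theorem 1 says the most when $\gamma<\kappa<\kappa^*$. In this range FCFS can have infinite cost although the optimum is finite, for example when $c_1(t)=e^{\kappa t}$ and the other costs are constant. We make no claim that the constant in Theorem 1 is small or uniform in the load.

The separations in Theorems 2 and 3 come from rare, long busy periods. They do not conflict with the simulations in [8]. Nor do they conflict with [10], whose criterion corresponds to purely exponential costs. The costs in Theorem 2 are built from exponential ramps that level off.

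Our separations cover all policies of bounded depth. They do not cover policies that obtain information about the rest of the queue in other ways, such as through queue lengths or non-monotone index functions.

## 9 Conclusion

The R-MAB of [8] replaces the list of all ages by one number per class. For fixed rates and costs of growth at most $\kappa<\kappa^*$, this loses only a constant factor, and the Whittle policy achieves such a factor. From growth $\kappa^*$ on, it can turn a finite cost into an infinite one, and no better solution of the bandit can repair this. For two long deadlines in the regime of Theorem 3, the missing information lies in the oldest $O(\log K)$ jobs, and $o(\log K)$ of them are not enough.

Two questions remain open. The first is whether a policy that uses only the current oldest ages and queue lengths can be constant-factor optimal beyond $\kappa^*$. The second is how the best constant in Theorem 1 depends on the load.
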